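# A randomized descent method for constrained multiobjective DC optimization with cost additive in the number of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonsmooth problems with $k$ objectives and $m$ inequality constraints, each a difference of two convex (DC) functions. The multiobjective double bundle method of Montonen and Joki terminates finitely on such problems under a polytope assumption and a compactness assumption. It evaluates all $N=k+m$ functions at every step. We present a randomized method that needs only a feasible starting point, a known Lipschitz constant near the initial level set, and one objective bounded below on that set. Almost surely, it returns a feasible point that is no worse than the starting point in any objective and satisfies a Fritz John condition for weak Pareto optimality, with Goldstein radius $\varepsilon$ and tolerance $\delta$. For a fixed Lipschitz constant and initial gap, and small $\varepsilon$ and $\delta$, the expected number of evaluations of individual functions is $O(\varepsilon^{-1}\delta^{-3}+N(1+\ln N)^{2/3}\varepsilon^{-1}\delta^{-1})$ in any dimension. Earlier methods give $N\varepsilon^{-1}\delta^{-3}$. Without constraints, the second term drops to $k(1+\ln k)\delta^{-1}\ln(1/\varepsilon)$. If $m=0$ or $m\ge k$, we prove that in high dimension no randomized method improves the second term by more than a factor of order $1+\ln N$.

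**Keywords:** Multiobjective optimization, Nonsmooth optimization, DC programming, Goldstein subdifferential, Oracle complexity

## 1 Introduction

Models in engineering and data analysis often contain a long list of goals and requirements, such as one loss for each group of users or one safety condition for each scenario. The functions involved are frequently nonsmooth and nonconvex, and many of them are differences of convex (DC) functions. A descent method starts from a feasible point and seeks a feasible stationary point that is at least as good in every objective. This requirement is what makes the number of objectives matter, since otherwise all objectives but one could be discarded [19].

For DC objectives and constraints, Montonen and Joki [17, 18] introduced the multiobjective double bundle method (MDBDC). Their main result [17, Theorems 3.10 and 3.11] gives finite termination at an approximately stationary point. It assumes that certain subdifferentials are polytopes and that the initial level set is compact. It does not bound the total work, and every step evaluates all $N$ objective and constraint functions. Related descent methods are developed in [7, 11].

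Explicit bounds have come from the study of the Goldstein subdifferential [8]. Let $K$ be a Lipschitz constant and $\Delta$ a bound on the possible decrease of an objective. As in [17], we write $\varepsilon$ for the radius and $\delta$ for the tolerance, although the complexity literature usually interchanges these letters. For one unconstrained objective, randomized methods need on the order of $\Delta K^2/(\varepsilon\delta^3)$ evaluations [4, 5, 21]. Kornowski [15] proved that this order is necessary for zero-respecting methods in a range of the parameters. Deterministic methods need exponentially many evaluations for general Lipschitz functions [6, 16]. For DC functions with a directional subgradient oracle, Kong and Lewis [14] obtained the deterministic order $\varepsilon^{-1}\delta^{-4}$.

The closest result is due to Grimmer and Jia [9], who extended these bounds to inequality constraints. Their argument also applies to several objectives. Each of their oracle calls evaluates every function, so their randomized method needs on the order of $N\Delta K^2/(\varepsilon\delta^3)$ individual evaluations, up to a logarithm. We know of no better dimension-free bound for this problem. For minimizing the maximum of $N$ *convex* functions, Carmon et al. [2] and Asi et al. [1] showed that sampling reduces the dependence on $N$.

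Our aim is to determine how the number of functions affects the cost in the nonconvex case. We present a multiobjective sampled descent method (MSD) that requires neither polytopes nor compactness and uses arbitrary subgradients of the DC components. Let $\Lambda=1+\ln N$, $\delta\le K$ and $\Delta\ge2K\varepsilon$. Theorem 3.7 bounds the expected number of evaluations by

$$
O\Big(\frac{\Delta K^2}{\varepsilon\delta^3}+N\Lambda^{2/3}\frac{\Delta}{\varepsilon\delta}\Big)
\qquad\text{and}\qquad
O\Big(\frac{\Delta K^2}{\varepsilon\delta^3}+k\Lambda\frac K\delta\ln\frac{\Delta}{K\varepsilon}\Big)
$$

in the constrained and the unconstrained case, respectively. Thus, as long as $N\Lambda^{2/3}\le K^2/\delta^2$, the bound for a constrained problem has the same order as the bound for one unconstrained objective. Theorem 4.3 shows that the second terms are optimal up to the powers of $\Lambda$ when $m=0$ or $m\ge k$, for small tolerances and large dimension.

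Three differences from MDBDC should be kept in mind. MSD is randomized, and it needs to know $K$. Moreover, as in [7, 9], its stationarity condition is expressed through the individual functions, which is weaker than the stopping condition of MDBDC. The two conditions are compared in Section 2.

The method builds on several known ideas: the improvement function [13, 17], gradients at random points of perturbed segments [5, 21], directions produced by online gradient descent [4], and rejection sampling from softmax weights stored at a nearby point [1, 2]. To these we add two devices. An averaging rule makes the direction change so slowly that the stored weights seldom need renewal. It yields, without convexity, the exponent $2/3$ known from [2]. In addition, the progress already made is spent as slack, so that the smoothing becomes coarser as the method proceeds.

Section 2 fixes the assumptions and the notion of stationarity. The method is derived and analysed in Section 3, the lower bounds are proved in Section 4, and Section 5 concludes.

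## 2 Preliminaries

We study the problem

$$
\min_{x\in X}\ f_1(x),\dots,f_k(x),\qquad X=\{x\in\mathbb R^n\mid g_l(x)\le0,\ l\in L\}, \tag{1}
$$

where $I=\{1,\dots,k\}$, $L=\{1,\dots,m\}$, $k\ge1$ and $m\ge0$. Each $f_i$ and $g_l$ is given as a difference of two convex functions on $\mathbb R^n$, called its *DC components*. We put $N=k+m$ and $\Lambda=1+\ln N$. All constants hidden in $O(\cdot)$ are absolute.

An *evaluation* concerns one function and one point. It returns the value and an arbitrary subgradient of both DC components. A *full evaluation* consists of $N$ evaluations at the same point, one for each function.

DC functions are Lipschitz on bounded sets, and the class is closed under sums, finite maxima and minima, and composition [10]. We denote the Clarke subdifferential by $\partial f$. It is upper semicontinuous and contains the gradient wherever the gradient exists. For a finite maximum, it lies in the convex hull of the subdifferentials of the active functions [3]. With $B(x;\varepsilon)$ the open ball, the *Goldstein subdifferential* is

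$$
\partial^G_\varepsilon f(x)=\operatorname{cl}\operatorname{conv}\bigcup_{z\in B(x;\varepsilon)}\partial f(z).
$$

For $x\in X$, let $F(x)=\bigcup_{i\in I}\partial f_i(x)$ and $G(x)=\bigcup_{l:\,g_l(x)=0}\partial g_l(x)$. Following [17], $x$ is *weakly Pareto stationary* if

$$
0\in\operatorname{conv}F(x)+\operatorname{cl}\operatorname{cone}G(x), \tag{2}
$$

where $\operatorname{cone}$ denotes the generated convex cone and $\operatorname{cone}\emptyset=\{0\}$.

Given $x_0\in X$ and $\varepsilon>0$, define

$$
\mathcal F_0=\{x\in X\mid f_i(x)\le f_i(x_0),\ i\in I\},\qquad 
\mathcal F_\varepsilon=\{x\mid \operatorname{dist}(x,\mathcal F_0)\le\varepsilon\}.
$$

We use two assumptions.

**B1:** All $f_i$ and $g_l$ are $K$-Lipschitz on $\mathcal F_\varepsilon$.

**B2:** There are $i\in I$ and $\Delta\ge2K\varepsilon$ such that $f_i(x_0)-f_i(x)\le\Delta$ for all $x\in\mathcal F_0$.

The inequality $\Delta\ge2K\varepsilon$ can always be arranged by enlarging $\Delta$, and the method does not use $\Delta$. If $\mathcal F_0$ is compact, as assumed in [17], then B1 and B2 hold for some $K$ and $\Delta$. Nothing beyond convexity is required of the DC components.

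**Definition 2.1.** A point $x\in X$ is *$(\varepsilon,\delta)$-stationary* if the set

$$
\operatorname{conv}\Big(\bigcup_{i\in I}\partial^G_\varepsilon f_i(x)\ \cup\bigcup_{l:\ g_l(x)\ge-K\varepsilon}\partial^G_\varepsilon g_l(x)\Big) \tag{3}
$$

contains a vector of norm at most $\delta$.

For $m=0$ this is the criterion of [7]. For $k=1$ and $x\in\mathcal F_0$, it implies the Goldstein Fritz John condition guaranteed in [9]. Its relation to (2) is as follows.

**Lemma 2.2.** *Let $x_\nu\to\bar x$, where $x_\nu$ is $(\varepsilon_\nu,\delta_\nu)$-stationary for a fixed $K$ and $\varepsilon_\nu,\delta_\nu\to0$. Then $0\in\operatorname{conv}(F(\bar x)\cup G(\bar x))$. If $0\notin\operatorname{conv}G(\bar x)$, then $\bar x$ is weakly Pareto stationary.*

*Proof.* The point $\bar x$ is feasible, and $C=\operatorname{conv}(F(\bar x)\cup G(\bar x))$ is compact. For large $\nu$, only constraints active at $\bar x$ occur in (3). By upper semicontinuity, the set (3) at $x_\nu$ eventually lies within any prescribed positive distance of $C$. Hence $0\in C$. If $0\notin\operatorname{conv}G(\bar x)$, the objectives have positive total weight in the corresponding convex combination. Division by this weight gives (2). □

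MDBDC works with the *improvement function* $H(x,y)=\max\{f_i(x)-f_i(y),\,g_l(x)\mid i\in I,\ l\in L\}$. It stops at a point $x\in\mathcal F_0$ where the Goldstein subdifferential of $H(\cdot,x)$ contains a vector of norm at most $\delta$. A constraint attaining the maximum at $z\in B(x;\varepsilon)$ satisfies $g_l(z)\ge f_1(z)-f_1(x)\ge-K\varepsilon$, and thus $g_l(x)\ge-2K\varepsilon$. Such a point $x$ is therefore $(2\varepsilon,\delta)$-stationary. We do not claim the converse.

Both conditions are of Fritz John type, so both need a qualification like that of Lemma 2.2 to yield (2). For example, take the objective $x_1^2$ and the linear constraints $x_2\le0$ and $-x_2\le0$. The point $\bar x=(1,0)$ minimizes $H(\cdot,\bar x)$, but (2) fails there.

## 3 Multiobjective sampled descent method

Throughout this section, B1 and B2 hold and $0<\delta\le K$. Iteration $h$ starts from a point $x_h\in\mathcal F_0$, a *target* $M=M_h>0$ and a *slack* $a=a_h\ge0$ with $g_l(x_h)\le-a$ for all $l\in L$. It tries to decrease every objective by $M$.

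### 3.1 Smoothed improvement function and sampling

Define

$$
c_i(x)=f_i(x)-f_i(x_h)\ \ (i\in I),\qquad c_{k+l}(x)=g_l(x)+a\ \ (l\in L),\qquad H_h(x)=\max_{1\le j\le N}c_j(x).
$$

Thus $H_h$ is the improvement function with tightened constraints, and $H_h(x_h)=0$. Set

$$
\mu=\frac{M}{16\Lambda},\qquad \rho=\frac\mu K,\qquad \tilde c_j=\max\{c_j,-2M\},\qquad \mathcal C(x)=\{j\mid c_j(x)>-2M\}. \tag{4}
$$

The smoothed improvement function and its weights are

$$
\Phi(x)=\mu\ln\sum_{j=1}^Ne^{\tilde c_j(x)/\mu},\qquad w_j(x)=e^{(\tilde c_j(x)-\Phi(x))/\mu}.
$$

The weights sum to one. The truncation at $-2M$ will keep distant constraints out of the stopping test. Once a full evaluation has been made at $z$, the weights at any point within distance $\rho$ can be sampled cheaply by the procedure of [1].

**Algorithm 1** (Index sampling)

*Data:* Points $z,y^+\in\mathcal F_\varepsilon$ with $\|y^+-z\|\le\rho$, and all values $c_j(z)$.

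- **Step 1.** Draw $j$ with probability $w_j(z)$ and evaluate $c_j(y^+)$.
- **Step 2.** Return $j$ with probability $\exp\big((\tilde c_j(y^+)-\tilde c_j(z))/\mu-1\big)$. Otherwise go to Step 1.

**Lemma 3.1.** *Let $z,y^+\in\mathcal F_\varepsilon$, $\|y^+-z\|\le\rho$ and $H_h(z)>-M$. Then:*

*(i) $\Phi(x_h)\le\mu\ln N$ and $\Phi(y^+)\ge H_h(z)-\mu>-M-\mu$.*

*(ii) Algorithm 1 returns $j$ with probability $w_j(y^+)$, using at most $e^2$ evaluations in expectation.*

*(iii) The returned index belongs to $\mathcal C(y^+)$ with probability at least $1/2$.*

*(iv) For every $y\in\mathbb R^n$,*

$$
\Phi(y^+)-\Phi(y)\le\sum_{j\in\mathcal C(y^+)}w_j(y^+)\big(c_j(y^+)-c_j(y)\big).
$$

*Proof.* By B1, each $c_j$ and $\tilde c_j$ changes by at most $K\rho=\mu$ between $z$ and $y^+$.

(i) This follows from $H_h\le\max_j\tilde c_j\le\Phi\le\max_j\tilde c_j+\mu\ln N$.

(ii) The probability in Step 2 lies in $[e^{-2},1]$, and its product with $w_j(z)$ is proportional to $w_j(y^+)$.

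(iii) By (i), the indices outside $\mathcal C(y^+)$ have total weight at most $Ne^{1-M/\mu}=e^{-15\Lambda}<1/2$.

(iv) The function $v\mapsto\mu\ln\sum_je^{v_j/\mu}$ is convex. Its gradient inequality at $(\tilde c_j(y^+))_j$ gives

$$
\Phi(y^+)-\Phi(y)\le\sum_{j=1}^Nw_j(y^+)\big(\tilde c_j(y^+)-\tilde c_j(y)\big).
$$

The terms with $j\notin\mathcal C(y^+)$ are nonpositive. In the others, $\tilde c_j(y^+)=c_j(y^+)$ and $\tilde c_j(y)\ge c_j(y)$. □

Part (iv) involves the weights only at the end point $y^+$. Consequently, the step from $y$ to $y^+$ may be much longer than $\rho$.

### 3.2 Direction finding

We maintain a direction $u$ and an anchor $\bar u$, both initially zero. Let $\Pi$ be the projection onto the closed unit ball, and let $\eta,\beta>0$. Given a new vector $\xi$, we compute $v=\Pi(u-\eta\xi)$ and update

$$
(u,\bar u)\leftarrow
\begin{cases}
(v,\bar u), & \text{if }\|v-\bar u\|\le\beta,\\[2pt]
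\big(\tfrac12(v+\bar u),\tfrac12(v+\bar u)\big), & \text{otherwise.}
\end{cases} \tag{5}
$$

The second case is called an *averaging*. At all times, $\|u\|\le1$, $\|\bar u\|\le1$ and $\|u-\bar u\|\le\beta$. The next lemma is the usual estimate for online gradient descent with an additional term, which will limit the number of averagings.

**Lemma 3.2.** *Apply (5) to vectors $\xi_1,\dots,\xi_S$ of norm at most $K$. Let $u_\nu$ be the direction before the $\nu$-th update, and let $A$ be the number of averagings. Then*

$$
\sum_{\nu=1}^S\xi_\nu^Tu_\nu+\frac{\beta^2A}{4\eta}\le-\Big\|\sum_{\nu=1}^S\xi_\nu\Big\|+\frac1\eta+\frac{\eta K^2S}{2}.
$$

*Proof.* Choose a unit vector $u^*$ with $\sum_\nu\xi_\nu^Tu^*=-\|\sum_\nu\xi_\nu\|$. The quantity $\|u-u^*\|^2+\|\bar u-u^*\|^2$ is nonnegative and initially equals $2$. Since $\Pi$ is nonexpansive,

$$
\|v-u^*\|^2\le\|u-u^*\|^2-2\eta\,\xi^T(u-u^*)+\eta^2K^2 .
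$$

An averaging decreases the quantity by at least a further $\beta^2/2$, because

$$
2\big\|\tfrac12(v+\bar u)-u^*\big\|^2=\|v-u^*\|^2+\|\bar u-u^*\|^2-\tfrac12\|v-\bar u\|^2 .
$$

Summation gives $0\le2-2\eta\sum_\nu\xi_\nu^T(u_\nu-u^*)+\eta^2K^2S-\beta^2A/2$. Dividing by $2\eta$ proves the claim. □

### 3.3 Algorithm

Algorithm 2 controls the target and the slack. Algorithm 3 is the main iteration, and it ends with one of three outcomes: *descent*, *stationary* or *failure*.

**Algorithm 2** (Multiobjective sampled descent method, MSD)

*Data:* $x_0\in X$, $\varepsilon>0$, the constant $K$ of B1, and $\delta\in(0,K]$.

- **Step 0.** *(Initialization)* Set $h=0$, $a_0=0$ and $M_0=\varepsilon\delta/50$. Set $M_{\max}=K\varepsilon/8$ if $m\ge1$, and $M_{\max}=\infty$ if $m=0$.
- **Step 1.** *(Main iteration)* Execute Algorithm 3 with fresh randomness until the outcome is not *failure*. If it is *stationary*, STOP with $x^*$.
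- **Step 2.** *(Update)* Set $a_{h+1}=M_h$ and $M_{h+1}=\min\{2M_h,M_{\max}\}$. Increase $h$ by one and go to Step 1.

In addition to (4), the main iteration uses the parameters

$$
\begin{gathered}
r=\frac{\varepsilon}{200},\qquad J=\Big\lceil\Big(\frac r\rho\Big)^{2/3}\Big\rceil,\qquad t=\frac rJ,\qquad\beta=\frac{\rho}{4t},\\
\sigma=\min\Big\{\beta,\frac{\delta}{4K}\Big\},\qquad\eta=\min\Big\{\frac{\delta}{2K^2},\frac{8}{J\delta}\Big\},\qquad\omega=\frac{J\eta\delta}{8}.
\end{gathered} \tag{6}
$$

Note that $0<\omega\le1$ and $M\ge M_0=4r\delta$.

**Algorithm 3** (Main iteration)

*Data:* $h$, $x_h$, $a=a_h$ and $M=M_h$.

- **Step 0.** *(Initialization)* Set $y=z=x_h$ and make a full evaluation at $z$.
- **Step 1.** *(New cycle)* Set $u=\bar u=0$ and empty the bundle $\mathcal B$.
- **Step 2.** *(Auxiliary point)* Draw $\zeta$ uniformly from the unit ball. Set $d=u+\sigma\zeta$ and $y^+=y+td$. If $\|y^+-z\|>\rho$, set $z=y^+$ and make a full evaluation at $z$. If $H_h(z)\le-M$, EXIT with *descent* and $x_{h+1}=z$.
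- **Step 3.** *(New subgradient)* Draw $j$ by Algorithm 1. If $j\notin\mathcal C(y^+)$, set $\xi=0$ and go to Step 4. Otherwise draw $\theta$ uniformly from $(0,1)$, and let $\xi$ be the difference of arbitrary subgradients of the DC components of $c_j$ at $y+\theta td$. Insert $\xi$ into $\mathcal B$ and apply (5).
- **Step 4.** *(Move)* With probability $\omega$, make a *move* by setting $y=y^+$. After a move, EXIT with *failure* unless

$$
\|y-x_0\|\le\varepsilon/2\quad(\text{when }h=0),\qquad H_h(z)+\mu\le a\quad(\text{when }h\ge1). \tag{7}
$$

- **Step 5.** *(Stationarity)* If $\mathcal B$ is nonempty and the mean of its vectors has norm at most $\delta$, EXIT with *stationary*. Set $x^*=x_0$ if $h=0$, and $x^*=y$ if $h\ge1$.
- **Step 6.** *(End of cycle)* If $J$ moves have been made in this cycle, go to Step 1. Otherwise go to Step 2.

The bundle is a list, and only its sum and its length need to be stored. A passage that reaches Step 3 is called a *round*. Since $\|d\|\le2$, every move has length at most $2t\le2r$.

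### 3.4 Convergence

Lemmas 3.3 and 3.4 establish correctness. Lemma 3.5 contains the main estimate, Lemma 3.6 converts it into a number of evaluations, and Theorem 3.7 sums over the iterations.

**Lemma 3.3.** *The following properties hold in every iteration $h$.*

*(i) We have $x_h\in\mathcal F_0$ and $g_l(x_h)\le-a_h$ for $l\in L$. If $h\ge1$, then $M_h/2\le a_h\le M_h$ and $f_i(x_h)\le f_i(x_{h-1})-a_h$ for $i\in I$.*

*(ii) All evaluations take place in the interior of $\mathcal F_\varepsilon$, and the hypotheses of Lemma 3.1 hold in every round. If $h\ge1$, then until a failure occurs, $y\in X$ and $f_i(y)\le f_i(x_{h-1})$ for $i\in I$.*

*(iii) Almost surely, every inserted vector satisfies $\xi=\nabla c_j(y+\theta td)$ and $\|\xi\|\le K$. Moreover, if $\mathcal G$ is the history up to the end of Step 2 of a round, then*

$$
\Phi(y^+)-\Phi(y)\le t\,\mathbb E[\xi^Td\mid\mathcal G]. \tag{8}
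$$

*Proof.* (i) This is clear for $h=0$. The induction step follows from $H_h(x_{h+1})\le-M_h=-a_{h+1}$ and the update of $M_h$.

(ii) We show by induction that, until a failure, $y$ is within $\varepsilon/2$ of $\mathcal F_0$. This holds initially. Whenever it holds, the segment $[y,y^+]$ lies in the interior of $\mathcal F_\varepsilon$, since its length is at most $2r$. The point $z$ is either $x_h$ or one of the auxiliary points. Step 2 ensures that $\|y^+-z\|\le\rho$ and $H_h(z)>-M$ in every round.

For $h=0$, the test (7) completes the induction. For $h\ge1$, a move that passes (7) gives $H_h(y)\le H_h(z)+\mu\le a$. Hence $g_l(y)\le0$ and $f_i(y)\le f_i(x_h)+a\le f_i(x_{h-1})$, so $y\in\mathcal F_0$.

(iii) Let $Z$ be the null set where some DC component is not differentiable. Condition on the history before $\zeta$ is drawn. For each $\theta>0$, the point $y+\theta t(u+\sigma\zeta)$ is uniformly distributed in a ball and avoids $Z$ almost surely. By Fubini's theorem, for almost every $\zeta$ it avoids $Z$ for almost every $\theta$.

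Outside $Z$, the subgradients of the components are their gradients. Thus $\xi$ is the gradient of $c_j$, and $\|\xi\|\le K$ by (ii) and B1. Since $c_j$ is Lipschitz on the segment, for almost every $\zeta$ we have

$$
c_j(y^+)-c_j(y)=t\int_0^1\nabla c_j(y+\theta td)^Td\;\mathrm d\theta .
$$

Now (8) follows from Lemma 3.1 (ii) and (iv). □

**Lemma 3.4.** *Almost surely, a point $x^*$ returned in Step 5 belongs to $\mathcal F_0$ and is $(\varepsilon,\delta)$-stationary.*

*Proof.* Lemma 3.3 gives $x^*\in\mathcal F_0$. The last cycle contains at most $J$ moves. Hence all its segments $[y,y^+]$ lie within $2tJ+2t\le4r$ of the final $y$, and so within $4r+\varepsilon/2=0.52\varepsilon$ of $x^*$. Each vector in $\mathcal B$ therefore belongs to $\partial_\varepsilon^Gc_j(x^*)$ for its index $j$.

Suppose that this index is $j=k+l$. At the corresponding auxiliary point, $g_l(y^+)>-2M-a\ge-3M\ge-3K\varepsilon/8$. It follows that $g_l(x^*)\ge-(0.375+0.52)K\varepsilon\ge-K\varepsilon$. Thus the mean of $\mathcal B$ belongs to the set (3). □

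For one execution of Algorithm 3, let $T$, $S$, $D$ and $A$ be the total numbers of rounds, insertions, moves and averagings, respectively.

**Lemma 3.5.** *An execution of Algorithm 3 ends almost surely, and*

$$
\mathbb E\Big[\frac DJ+\frac{\beta^2A}{4}\Big]\le\frac{9M}{r\delta},\qquad\mathbb E D=\omega\,\mathbb E T. \tag{9}
$$

*The probability of failure is at most $4/5$.*

*Proof.* First stop the execution after at most $\bar\nu$ rounds, so that all counts are bounded. Let $\hat y$ be the last value of $y$, including a value that causes failure. Sums below run over the rounds.

Whether a round takes place is determined by the history $\mathcal G$ up to the end of its Step 2. Given $\mathcal G$, the round makes a move with probability $\omega$ and an insertion with probability at least $1/2$. Together with (8), this gives

$$
\mathbb E D=\omega\,\mathbb E T,\qquad\mathbb E S\ge\tfrac12\mathbb E T,\qquad\mathbb E\Phi(\hat y)-\Phi(x_h)\le\omega t\,\mathbb E\sum\xi^Td. \tag{10}
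$$

The rounds belong to at most $1+D/J$ cycles. Consider a cycle with $S'$ insertions. Unless it is the last cycle, it ended without an exit in Step 5, so the sum of its bundle has norm at least $\delta S'$. In the last cycle, the same reasoning applies before the last insertion. There the norm is at least $\delta(S'-1)-K\ge\delta S'-2K$.

Apply Lemma 3.2 to each cycle, and use $\xi^Td\le\xi^Tu+K\sigma$ for each inserted vector. By (6), we have $\eta K^2/2\le\delta/4$, $K\sigma\le\delta/4$ and $2K\le1/\eta$. Hence, almost surely,

$$
\sum\xi^Td+\frac{\beta^2A}{4\eta}\le-\delta S+2K+\frac{1+D/J}{\eta}+\frac{\delta S}{2}\le-\frac{\delta S}{2}+\frac{2+D/J}{\eta}.
$$

From (10) and the definition of $\omega$, we get $\frac\delta2\mathbb E S\ge2\,\mathbb E D/(J\eta)$. Taking expectations and multiplying by $\omega t=r\eta\delta/8$, we obtain

$$
\mathbb E\Phi(\hat y)-\Phi(x_h)+\frac{r\delta}{8}\,\mathbb E\Big[\frac DJ+\frac{\beta^2A}{4}\Big]\le\frac{r\delta}{4}.
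$$

Put $Y=\Phi(\hat y)+M+\mu$. The point $\hat y$ is either $x_h$ or the auxiliary point of a round, so $Y\ge0$ by Lemma 3.1 (i). Since $\Phi(x_h)+\mu\le\mu\Lambda=M/16$ and $r\delta/4\le M/16$,

$$
\mathbb E Y+\frac{r\delta}{8}\,\mathbb E\Big[\frac DJ+\frac{\beta^2A}{4}\Big]\le\frac{9M}{8}.
$$

Now let $\bar\nu\to\infty$. Monotone convergence gives (9), and in particular $\mathbb E T<\infty$. Fatou's lemma gives $\mathbb E Y\le9M/8$ for the complete execution.

If $h=0$, then $M=4r\delta$ and $\mathbb E D\le36J$. A failure requires $2tD>\varepsilon/2$, that is, $D>50J$. By Markov's inequality, its probability is at most $36/50$.

If $h\ge1$, a failure implies $\Phi(\hat y)\ge H_h(z)-\mu>a-2\mu$. Then $Y>M+a-\mu\ge23M/16$, and Markov's inequality bounds the probability by $18/23$. Both bounds are below $4/5$. □

**Lemma 3.6.** *The expected number of evaluations in one execution of Algorithm 3 is*

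$$
O\Big(\frac{MK^2}{\varepsilon\delta^3}+N\,\Gamma(M)\Big),\qquad\text{where}\quad\Gamma(M)=\frac{\Lambda K}{\delta}\min\Big\{1,\Big(\frac{M}{\Lambda K\varepsilon}\Big)^{1/3}\Big\}.
$$

*Proof.* Let $P$ be the number of full evaluations. We show that $\mathbb E P=O(\Gamma(M))$, using $M/\rho=16\Lambda K$ and $\rho/r=12.5\,M/(\Lambda K\varepsilon)$.

Suppose first that $\rho\le8r$. The pair $(y,\bar u)$ changes only in rounds with a move or an averaging. While it is fixed, all auxiliary points lie within $t(\beta+\sigma)\le\rho/2$ of $y+t\bar u$. At most one of them can cause a full evaluation. Therefore $P\le2+D+A$.

By (6), $J\le5(r/\rho)^{2/3}$ and $4/\beta^2\le64(r/\rho)^{2/3}$. Hence (9) gives $\mathbb E P\le2+576\,\Theta$, where

$$
\Theta=\frac{M}{r\delta}\Big(\frac r\rho\Big)^{2/3}=\frac{16\Lambda K}{\delta}\Big(\frac\rho r\Big)^{1/3}.
$$

Here $\Theta\ge1$ and $\Theta=O(\Gamma(M))$, as required.

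Suppose next that $\rho>8r$. Then $J=1$, and $\Gamma(M)$ has the order $\Lambda K/\delta$. Two consecutive full evaluations occur at points more than $\rho$ apart, each within $2r$ of the current $y$. Between them, $y$ travels more than $\rho-4r>\rho/2$, which takes at least $\rho/(4r)$ moves. Therefore

$$
\mathbb E P\le1+\frac{4r}{\rho}\,\mathbb E D\le1+\frac{576\Lambda K}{\delta}=O(\Gamma(M)).
$$

Apart from full evaluations, each round uses at most $e^2+1$ evaluations in conditional expectation. By (6) and (9),

$$
\mathbb E T\le\frac{9M}{r\delta}\max\Big\{\frac{16K^2}{\delta^2},J\Big\}.
$$

If the maximum equals $J$, then $J>1$ and $\rho<r$, so this bound is $O(\Theta)$. Otherwise it is $O(MK^2/(\varepsilon\delta^3))$. Adding $N\,\mathbb E P$ completes the proof. □

**Theorem 3.7.** *Let $x_0\in X$, let B1 and B2 hold, and let $0<\delta\le K$. Almost surely, MSD stops after finitely many evaluations at an $(\varepsilon,\delta)$-stationary point $x^*\in\mathcal F_0$. The expected number of evaluations is*

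$$
O\Big(\frac{\Delta K^2}{\varepsilon\delta^3}+N\Lambda^{2/3}\frac{\Delta}{\varepsilon\delta}\Big)\qquad\text{if }m\ge1, \tag{11}
$$

$$
O\Big(\frac{\Delta K^2}{\varepsilon\delta^3}+k\Lambda\frac{K}{\delta}\ln\frac{\Delta}{K\varepsilon}\Big)\qquad\text{if }m=0. \tag{12}
$$

*The points $x_1,x_2,\dots$ are feasible, and each strictly improves all objectives of its predecessor. If MSD stops in an iteration $h\ge1$, then $f_i(x^*)\le f_i(x_{h-1})$ for all $i\in I$.*

*Proof.* The properties of the points follow from Lemmas 3.3 and 3.4. It remains to bound the expected cost, which also proves termination.

By Lemma 3.3 (i) and B2, iteration $h$ can be reached only if $M_0+\dots+M_{h-1}\le\Delta$. Let $\bar h$ be the largest such index. It is not random, and $\bar h\ge1$ because $M_0\le\Delta$. Thus $M_{\bar h}\le2\Delta$ and $\sum_{h\le\bar h}M_h\le3\Delta$.

By Lemma 3.5, an iteration needs a $(\nu+1)$-th execution of Algorithm 3 with probability at most $(4/5)^\nu$. Its expected cost is therefore at most five times the bound of Lemma 3.6. The total expected cost is

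$$
O\Big(\frac{\Delta K^2}{\varepsilon\delta^3}+N\sum_{h\le\bar h}\Gamma(M_h)\Big).
$$

Let $m\ge1$. Then $\Gamma(M_h)=\Lambda^{2/3}(K/\delta)(M_h/(K\varepsilon))^{1/3}$ for all $h$. The terms with $M_h<M_{\max}$ form a geometric progression with sum $O(\Lambda^{2/3}K/\delta)$. There are at most $3\Delta/M_{\max}=24\Delta/(K\varepsilon)$ other terms, each at most $\Lambda^{2/3}K/\delta$. Since $\Delta\ge2K\varepsilon$, this proves (11).

Let $m=0$. The terms with $M_h\le K\varepsilon$ again sum to $O(\Lambda^{2/3}K/\delta)$. There are at most $1+\log_2(2\Delta/(K\varepsilon))$ other terms, each at most $\Lambda K/\delta$. This proves (12). □

The DC structure was used only to obtain gradients almost everywhere. Theorem 3.7 therefore also holds for locally Lipschitz functions whose gradients can be computed almost everywhere, which is the oracle of the randomized result in [9].

## 4 Lower bounds

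The first term in (11) and (12) is present already for one objective. By [15, Theorem 3.1], there is an absolute constant $c>0$ such that zero-respecting methods need $c\Delta K^2/(\varepsilon\delta^3)$ evaluations on some $K$-Lipschitz function with initial gap at most $\Delta$, whenever $\delta\le c\min\{K,\varepsilon K^2/\Delta,\Delta/\varepsilon\}$. We now treat the second terms, for arbitrary randomized methods.

We construct a level set contained in a long tube, with all stationary points at its far end. Each segment of the wall belongs to one randomly chosen function, and evaluations far from the tube reveal nothing about its position. Hidden paths are a classical source of lower bounds [20], and distributing the links of a chain among random functions is an idea of [2]. The auxiliary notation below is independent of Section 3.

Assume that $\delta\le K/4000$ and $\Delta\ge10K\varepsilon$. By scaling the variables and the function values, we may take $\varepsilon=1$ and $K=4$. Then $\alpha:=4\delta\le1/250$ and $\Delta\ge40$. There are two cases.

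- In *Case C*, which requires $m\ge1$, the constraints carry the wall. We put $N'=m$, $b=0$ and $T=\lfloor\Delta/(5000\alpha)\rfloor$.
- In *Case O*, the objectives carry the wall. We put $N'=k$, $b=\alpha$ and $T=\lfloor\ln(1+\Delta/20)/(250\alpha)\rfloor$.

In both cases $T\ge1$. Set $s_0=0$, $R_t=20+bs_t$ and $s_{t+1}=s_t+250R_t$. Then $R_{t+1}=(1+250b)R_t\le2R_t$. Moreover, $\alpha s_T\le\Delta$. Indeed, $s_T=5000T$ in Case C, while $\alpha s_T=R_T-20\le20(e^{250\alpha T}-1)$ in Case O. Define

$$
R(s)=20+b\min\{\max\{s,0\},s_T\},\qquad\varphi(s)=-\alpha\min\{s,s_T\}.
$$

Let $\psi\equiv-20$ in Case C and $\psi=\varphi$ in Case O. In both cases $\psi\ge-R$.

Take $n=N'T^2+13$ and write $x=(s,v)\in\mathbb R\times\mathbb R^{n-1}$. An instance is specified by indices $i_1,\dots,i_T\in\{1,\dots,n-1\}$ and $j_1,\dots,j_T\in\{1,\dots,N'\}$. Put $i_0=1$ and $V_t=70R_te_{i_t}$, where $e_i$ is the $i$-th coordinate vector.

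Let $\gamma$ be the continuous path that equals $V_t$ on $[s_t-5R_t,s_t+5R_t]$ for $t=0,\dots,T$, is affine between these intervals, and is constant beyond them. It is $1$-Lipschitz, since $\|V_t-V_{t-1}\|\le210R_{t-1}$ and the corresponding gap has length at least $235R_{t-1}$.

With $S_t=[s_{t-1},s_t]$ for $1\le t<T$ and $S_T=[s_{T-1},\infty)$, set

$$
\begin{aligned}
G_t(s,v)&=\min\{\|v-\gamma(s)\|-3R(s),\,R(s)\}-\operatorname{dist}(s,S_t),\\
W_j(s,v)&=\max\big(\{\psi(s)\}\cup\{G_t(s,v)\mid j_t=j\}\big).
\end{aligned}
$$

In Case C, take $f_i=\varphi$ and $g_l=W_l$. In Case O, take $f_i=W_i$ and $g_l\equiv-20$. All these functions are DC. They are $3$-Lipschitz in $s$ and $1$-Lipschitz in $v$, so B1 holds. The point $x_0=(0,V_0)$ is feasible, $f_i(x_0)=0$, and $f_i\ge\varphi\ge-\Delta$. Thus B2 holds as well.

Let $\iota(v)$ denote the smallest index of a largest coordinate of $v$.

**Lemma 4.1.** *If $x=(s,v)\in\mathcal F_0$ is $(1,\delta)$-stationary, then $\iota(v)=i_T$.*

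*Proof.* Since $x\in\mathcal F_0$, we have $\varphi(s)\le0$ and $G_t(x)\le0$ for all $t$. Thus $s\ge0$, so $s$ lies in some $S_t$. It follows that $y=v-\gamma(s)$ satisfies $\|y\|\le3R(s)$.

Suppose that $s\le s_T-1$. Put $d=(1,-3y/\|y\|)$, or $d=(1,0)$ if $y=0$. Let $x'=(s',v')\in B(x;1)$ and $y'=v'-\gamma(s')$. Then $\|y'-y\|\le2$ and $\|y'\|<4R(s')$. Hence, near $x'$, the minimum in every $G_t$ is attained by its first term.

If $G_t(x')\ge\psi(s')$, then $\|y'\|\ge2R(s')\ge40$. In this case $y\ne0$, and

$$
\frac{y^Ty'}{\|y\|\,\|y'\|}\ge\frac{\|y'\|-2}{\|y'\|+2}>0.9 .
$$

Every $\xi\in\partial G_t(x')$ then has $v$-part $y'/\|y'\|$. Its $s$-part is at most $2$, because $R$ is nondecreasing. Therefore $\xi^Td\le2-2.7<-\alpha$.

The gradient of $\varphi$ at $x'$ has inner product $-\alpha$ with $d$. A constraint with $g_l(x)\ge-4$ exceeds $-20$ throughout $B(x;1)$, so its constant piece is inactive there. Consequently, every $\xi$ in the set (3) satisfies $\xi^Td\le-\alpha$, and $\|\xi\|\ge\alpha/\sqrt{10}>\delta$. This contradicts stationarity.

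Thus $s>s_T-1$. Then $\gamma(s)=V_T$ and $\|v-V_T\|\le3R_T$, which implies $\iota(v)=i_T$. □

Put $U_t=(s_{t-1}-5R_{t-1},\,s_t+5R_t)$ for $1\le t<T$, and $U_T=(s_{T-1}-5R_{T-1},\infty)$. Each $s$ belongs to at most two of these intervals.

**Lemma 4.2.** *Let $x=(s,v)$.*

*(i) If $s\notin U_t$, then $G_t<\psi$ near $x$.*

*(ii) If $s\in U_t$, then near $x$ the function $G_t$ depends on the instance only through $i_{t-1}$ and $i_t$. If also $\iota(v)\notin\{i_{t-1},i_t\}$, then $G_t=R-\operatorname{dist}(\cdot,S_t)$ near $x$.*

*Proof.* (i) To the left of $U_t$, we have $\operatorname{dist}(s,S_t)\ge5R_{t-1}>2R(s)$. To the right, $s-s_t\ge5R_t$, and hence $2R(s)\le2R_t+2b(s-s_t)<s-s_t$. In both cases $G_t(x)<-R(s)\le\psi(s)$, and continuity gives the claim.

(ii) On $U_t$, the path $\gamma$ is determined by $V_{t-1}$ and $V_t$ and stays on the segment between them. This proves the first statement.

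One of the coordinates $i_{t-1},i_t$ of $\gamma(s)$ is at least $35R_{t-1}$, and all coordinates outside this pair vanish. Also $R(s)\le2R_t\le4R_{t-1}$. If $\|v-\gamma(s)\|\le4R(s)$, then that coordinate of $v$ is at least $19R_{t-1}$, while those outside the pair are at most $16R_{t-1}$. This forces $\iota(v)\in\{i_{t-1},i_t\}$. Otherwise $\|v-\gamma(s)\|>4R(s)$, and near $x$ the minimum in $G_t$ equals $R$. □

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $m\ge0$, $0<\delta\le K/4000$ and $\Delta\ge10K\varepsilon$. Suppose that a randomized method returns an $(\varepsilon,\delta)$-stationary point of $\mathcal F_0$ with probability at least $2/3$ for every problem (1), of any dimension, that satisfies B1 and B2. Then, for some such problem and some choice of the returned subgradients, its expected number of evaluations is at least*

$$
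c\Big(m\,\frac{\Delta}{\varepsilon\delta}+k\,\frac K\delta\ln\frac{\Delta}{K\varepsilon}\Big).
$$

*Proof.* In the original scaling, $T$ has the order $\Delta/(\varepsilon\delta)$ in Case C and $(K/\delta)\ln(\Delta/(K\varepsilon))$ in Case O. It therefore suffices to prove the lower bound $N'T/96$ in each case.

We first choose DC components that reveal only local information. The family of instances is finite. Let $q$ be the sum of one second DC component of each function occurring in the family, and represent every such function $f$ as $(f+q)-q$. Let evaluations return the subgradients of least norm. Since $q$ is common to all instances, the answer at $x$ is determined by the restriction of $f$ to any neighbourhood of $x$. In particular, only evaluations of the functions $W_j$ carry information.

Draw all $i_t$ and $j_t$, $1\le t\le T$, independently and uniformly. Follow the method for at most $Q=\lfloor N'T/32\rfloor$ evaluations. An evaluation of $W_j$ at $(s,v)$ *probes* each $t$ with $s\in U_t$, and it *hits* $t$ if in addition $j=j_t$. Let $\tau$ be the largest number such that $1,\dots,\tau$ have all been hit, counting the current evaluation.

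Consider a modified run. In it, each evaluation is answered as if every $i_t$ with $t>\tau$ were the smallest index different from $\iota(v)$. By Lemma 4.2 (i), only the indices $t$ hit by the current evaluation affect its answer. Each of them satisfies $t\le\tau$ or $t\ge\tau+2$. Lemma 4.2 (ii) now gives two facts.

(a) The modified answer depends on the instance only through the outcomes of the probes so far and $i_1,\dots,i_\tau$.

(b) It equals the true answer unless $\iota(v)=i_t$ for some $t>\tau$.

Call the modified run *lucky* if the exception in (b) occurs, or if it returns a point with $\iota(v)=i_T$ while $\tau<T$. By (a), the points chosen while $\tau<t$, and the duration of this period, do not depend on $i_t$. The probability of a lucky run is thus at most $(QT+1)/(n-1)\le1/12$.

Next we count the hits in the modified run. By (a), if $t$ has not yet been hit, then $j_t$ is conditionally uniform on the indices not yet tried for $t$. If $t$ has been probed fewer than $N'/2$ times, a new probe therefore hits it with probability at most $2/N'$. There are at most $2Q$ probes, so the expected number of such first hits is at most $4Q/N'$. Every other index that is hit has received at least $N'/2$ probes, and there are at most $4Q/N'$ such indices. By Markov's inequality, $\tau$ reaches $T$ with probability at most $8Q/(N'T)\le1/4$.

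If the modified run is not lucky, it coincides with the true run by (b). If also $\tau<T$, Lemma 4.1 shows that it does not return a solution. The method thus succeeds within $Q$ evaluations with probability at most $1/12+1/4=1/3$. With probability at least $1/3$, it must therefore make at least $Q+1>N'T/32$ evaluations. Its expected cost is at least $N'T/96$ on average over the instances, and hence on one of them. □

**Remark 4.4.** With arbitrary subgradients of the components, no deterministic method has a dimension-free bound when $\delta<K$. The argument is a resisting oracle in the spirit of [12]. Take $k=1$ and $m=0$, and answer every evaluation with zero values and zero subgradients. Suppose that the method stops at $x^*$ after at most $n-2$ evaluations. Choose a unit vector $w$ such that $\ell(x)=Kw^T(x-x_0)$ vanishes at $x^*$ and at all evaluated points. The answers are then correct for $f=\max\{\ell,-\Delta\}$ with the components $f+|\ell|$ and $|\ell|$. However, $\partial_\varepsilon^Gf(x^*)=\{Kw\}$, so $x^*$ is not $(\varepsilon,\delta)$-stationary. MDBDC and the method of [14] avoid this example by requiring subgradients selected according to a direction.

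## 5 Conclusions

We have given a descent method for constrained multiobjective DC problems with an explicit, dimension-free bound on its expected cost. The method needs no polytope or compactness assumption, and the number of functions does not multiply the term $\Delta K^2/(\varepsilon\delta^3)$. For small tolerances and high dimension, the additional cost is determined up to a factor of order $1+\ln N$ in two cases. It is $m\Delta/(\varepsilon\delta)$ when $m\ge k$, and $k(K/\delta)\ln(\Delta/(K\varepsilon))$ when $m=0$.

The factors involving $\ln N$ and the range $1\le m\ll k$ remain open. We also do not know whether a comparable bound holds for the stronger stopping condition of MDBDC. The constants were chosen to keep the proofs short, and the method has not been tested numerically.
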